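# Minimum evolution is consistent for all semi-multiplicative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum evolution (ME) fits branch lengths to each binary topology from a matrix of distances and returns the shortest fitted tree. Pardi and Gascuel proved that ME is statistically consistent for a class of branch length formulae that includes weighted least squares (WLS) with multiplicative weights. We prove consistency for a larger class, which includes WLS with arbitrary semi-multiplicative weights. This completes the answer to a question of Mihaescu and Pachter. The result is quantitative. If the parameters of the formulae satisfy their defining inequalities with margin $\eta$, a binary tree on $n$ taxa with positive branch lengths is recovered whenever all distance errors are at most $\eta/(3n)$ times its shortest branch length. For the classic version of ME and $\eta\le1/4$, the order $\eta/n$ cannot be improved over the class. We also prove two converses. Weights determined by the types of the two taxa make ME consistent on all collections of taxa only if they factorize. Among linear estimators that are exact on additive distances, classic ME attains the optimal safety radius $1/2$ only with the balanced tree length.

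## Introduction

Many evolutionary trees are inferred from estimated distances $\delta_{ij}$ between pairs of taxa. Methods of this kind first assign lengths to the branches of a candidate topology $T$, often by minimizing the weighted least squares (WLS) criterion

$$\sum_{i<j}w_{ij}(\delta_{ij}-d^T_{ij})^2. \tag{1}$$

Here $d^T_{ij}$ is the length of the path from $i$ to $j$, the weights are positive, and the branch lengths are unconstrained. The fitted trees are then compared. The minimum evolution (ME) principle selects the shortest.

A basic requirement is statistical consistency: accurate enough distances should yield the correct tree. For ME this depends on the weights. Consistency holds for constant weights [1], for products of taxon-specific factors [2], and for the balanced weights behind Pauplin's formula [3, 4]. It fails for some other weights [5]. Willson [6] developed criteria for general linear estimators of tree length.

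Mihaescu and Pachter [7] identified the weights for which the WLS length of each branch depends only on pairs of taxa whose path touches that branch. These are the *semi-multiplicative* weights, and they asked which of them give consistent tree estimates. Pardi and Gascuel [8] settled the multiplicative subclass. They introduced the $(\gamma,\lambda)$-formulae, which are defined by a random walk on the tree, and proved that all of them make ME consistent. Their Theorem 3 is our starting point. To our knowledge, the question has remained open for the other semi-multiplicative weights.

That theorem also does not say how accurate the distances must be. This is usually measured by Atteson's safety radius [9], which equals the optimal value $1/2$ for balanced ME and tends to zero with the number of taxa for constant weights [10].

Our contributions are the following.

1. We enlarge the class of $(\gamma,\lambda)$-formulae by giving the random walk one more step of memory. The new class contains the WLS branch lengths for all semi-multiplicative weights (Theorems 1 and 2).
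2. For this class, we bound the excess length of a wrong topology from below in terms of parsimony scores (Theorem 3). Consistency follows, so the answer to Mihaescu and Pachter's question is "all of them". We also obtain explicit error bounds, which are new even for general $(\gamma,\lambda)$-formulae.
3. We determine exactly when ME is consistent within two natural families of weight models (Theorem 4). We show that our safety radius has the best possible order over the class, and characterize the balanced length by its radius (Theorem 5).

## Preliminaries: Second-order branch length formulae

The taxa are $1,\dots,n$, with $n\ge4$, and candidate topologies are unrooted and binary. A *clade* $X$ is the set of taxa on one side of a branch, called its *root branch*. The endpoint of that branch on the side of $X$ is its *root node*. We write $\bar X$ for the complement of $X$. A clade with at least two taxa is *composite*, and divides at its root node into two clades $X_1,X_2$. Disjoint clades are *$k$-separated* if the path between their root nodes has $k$ branches, and *adjacent* if $k=2$. Thus three mutually adjacent clades meet at each internal node.

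The two sides of an internal branch are denoted $A=A_1\cup A_2$ and $B=B_1\cup B_2$. Every definition below also applies with $A$ and $B$ exchanged. For each internal branch, choose the following numbers in $[0,1]$, with $s,t\in\{1,2\}$:

- $\gamma_{A_s|B_t}$, with $\gamma_{A_1|B_t}+\gamma_{A_2|B_t}=1$. This is the probability that a walk leaving $B_t$ and crossing the branch continues into $A_s$.
- $\lambda_{A_sB_t}=\lambda_{B_tA_s}$, forming a $2\times2$ table whose rows and columns sum to 1.
- $\mu_{A|B_t}$, with $\mu_{A|B_1}+\mu_{A|B_2}=1$.

The *margin* of these parameters is the largest $\eta$ such that, on both sides of every internal branch, the four numbers

$$\gamma_{A_1|B_1},\qquad \gamma_{A_1|B_2},\qquad \lambda_{A_1B_1},\qquad \lambda_{A_1B_1}-\gamma_{A_1|B_1}+\gamma_{A_1|B_2} \tag{2}$$

lie in $[\eta,1-\eta]$. It does not depend on how the subclades are numbered. The parameters are *admissible* if their margin is positive.

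For adjacent clades $X,Y$, define a distribution $p^{X|Y}$ on $X$ recursively. It is a point mass if $X$ is a single taxon, and otherwise it is given by

$$p^{A|B_t}=\gamma_{A_1|B_t}\,p^{A_1|B}+\gamma_{A_2|B_t}\,p^{A_2|B}. \tag{3}$$

For adjacent clades, $\delta_{XY}$ is the mean of $\delta_{ij}$ when $i$ and $j$ are drawn independently from $p^{X|Y}$ and $p^{Y|X}$. For 3-separated clades, $\delta_{A_sB_t}$ is the same mean under $p^{A_s|B}$ and $p^{B_t|A}$.

A clade is now sampled differently according to the side from which it is approached, so a correction is needed. For clades $X,Y,Z$ meeting at a node, put $\kappa(X;Y,Z)=0$ if $X$ is a single taxon, and otherwise

$$\kappa(X;Y,Z)=(\gamma_{X_1|Y}-\gamma_{X_1|Z})\big[\mu_{X|Y}(\delta_{X_1Y}-\delta_{X_2Y})+\mu_{X|Z}(\delta_{X_1Z}-\delta_{X_2Z})\big].$$

The corrected average is $\delta^\circ_{XY}=\delta_{XY}+\kappa(X;Z,Y)+\kappa(Y;Z,X)$.

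**Second-order formulae.** For the external branch $e$ of a taxon $i$ adjacent to clades $X,Y$, and for an internal branch $e$, respectively, set

$$\hat\ell_e(\delta)=\tfrac12\big(\delta_{iX}+\delta_{iY}-\delta^\circ_{XY}\big),\qquad
\hat\ell_e(\delta)=\tfrac12\Big(\sum_{s,t}\lambda_{A_sB_t}\delta_{A_sB_t}-\delta^\circ_{A_1A_2}-\delta^\circ_{B_1B_2}\Big). \tag{4}$$

If $\gamma_{A_s|B_t}$ never depends on $t$, the corrections vanish and admissibility reduces to $0<\gamma,\lambda<1$. This special case is exactly the class of $(\gamma,\lambda)$-formulae of [8].

We call branch length formulae *correct* if they reproduce the lengths of any tree with the given topology from its path distances.

**Theorem 1.** *Second-order formulae are correct: if $T$ has arbitrary real branch lengths $\ell_e$, then $\hat\ell_e(d^T)=\ell_e$ for every branch $e$.*

The proof is in SI Appendix 1.

## Relationship with WLS and semi-multiplicative weights

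Weights are *multiplicative* on $T$ if $w_{ij}$ is a product of positive factors attached to the branches between $i$ and $j$. They are *semi-multiplicative* [7] if

$$w_{ij}w_{i'j'}=w_{ij'}w_{i'j}\qquad(i,i'\in X,\ j,j'\in Y)$$

for all disjoint clades $X,Y$ that are not complementary. Equivalently, the block of $w$ on $X\times Y$ has rank one whenever $X$ and $Y$ are adjacent.

To compare the two notions, call weights *$k$-local* if each path of $T$ with at most $k$ branches carries a positive factor, and $w_{ij}$ is the product of the factors of all such subpaths of the path from $i$ to $j$. Multiplicative means 1-local. All 3-local weights are semi-multiplicative, because a subpath needs at least four branches to contain a branch inside each of two adjacent clades. In particular, at every internal branch one may multiply the block $A_1\times B_1$ by an arbitrary positive constant, which the multiplicative model does not allow.

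Write $W_{XY}=\sum_{i\in X,j\in Y}w_{ij}$. At an internal branch, put $v_{st}=1/W_{A_sB_t}$ and $v=\sum_{s,t}v_{st}$.

**Theorem 2.** *If $w$ is semi-multiplicative on $T$, the branch lengths minimizing (1) are given by the second-order formulae with*

$$\gamma_{A_s|B_t}=\frac{W_{A_sB_t}}{W_{AB_t}},\qquad \lambda_{A_1B_1}=\frac{v_{12}+v_{21}}{v},\qquad \mu_{A|B_1}=\frac{v_{12}+v_{22}}{v}. \tag{5}$$

*These parameters are admissible, and their margin is the smallest of the $\gamma$ parameters.*

The proof is in SI Appendix 2. Mihaescu and Pachter gave closed formulae for multiplicative weights, and reduced the semi-multiplicative case to inverting a matrix of size at most $13\times13$ for each branch. The extra memory is needed even if one only wants the total length: on six taxa there are semi-multiplicative weights whose WLS tree length is not that of any $(\gamma,\lambda)$-formulae (A3.4).

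## Statistical consistency

An *admissible scheme* is a choice of admissible parameters for every topology, with no relation required between topologies. Its margin is the smallest of their margins. Let $L_T(\delta)=\sum_e\hat\ell_e(\delta)$. Following [8], for real $x\le1$ the criterion $\mathrm{ME}_x$ minimizes

$$L_T(\delta)+(1-x)\sum_e\max\{0,-\hat\ell_e(\delta)\}. \tag{6}$$

The classic version is $\mathrm{ME}_{+1}$. The version $\mathrm{ME}_0$ discards negative lengths, and $\mathrm{ME}_{-1}$ sums absolute values. A method is *consistent* if, for every binary tree $T^*$ with positive branch lengths, its output converges in probability to $T^*$ whenever $\delta$ converges in probability to $d^{T^*}$.

For a proper nonempty set $S$ of taxa, let $\pi_T(S)$ be its *parsimony score*: the least number of branches with differently colored ends, over all 2-colorings of the nodes of $T$ that give one color to $S$ and the other to $\bar S$. It equals 1 if $S$ is a clade of $T$ and is at least 2 otherwise.

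Let $T^*$ be any tree on the taxa, binary or not, with branch lengths $\ell_e\ge0$ and total length $L^*$. Let $S_e$ be one side of its branch $e$. We measure the conflict of $T$ with $T^*$ by

$$K(T)=\sum_{e\in T^*}\ell_e\,(\pi_T(S_e)-1).$$

This is at least the total length of the branches of $T^*$ that are missing from $T$.

**Theorem 3.** *Adopt an admissible scheme with margin $\eta$. Let $x\le1$ and $\varepsilon=\max_{i,j}|\delta_{ij}-d^{T^*}_{ij}|$.*

*(i) Every topology $T$ satisfies $L_T(d^{T^*})\ge L^*+\eta K(T)$.*

*(ii) Every $\mathrm{ME}_x$-optimal topology $T$ for $\delta$ satisfies $K(T)\le(15-12x)\,n\varepsilon/\eta$.*

*(iii) If $T^*$ is binary, its shortest branch has length $\ell_{\min}>0$, and $\varepsilon\le\eta\,\ell_{\min}/(3n)$, then its topology is the unique $\mathrm{ME}_x$ optimum, and every fitted length is within $6\varepsilon$ of its true value.*

**Corollary.** *For every $x\le1$, $\mathrm{ME}_x$ is consistent with every admissible scheme. In particular, it is consistent when each topology is fitted by WLS with weights that are semi-multiplicative on that topology.*

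Theorem 3 is proved in SI Appendix 3. The corollary follows from part (iii) and Theorem 2. Selecting the tree by least squares is also consistent, since this holds for all correct and continuous schemes [8, Proposition 4]. Every conclusion of Theorem 3 of [8] therefore extends to the larger class.

Since Theorem 3 is deterministic, the parameters may be chosen after seeing $\delta$, by any rule. Consistency persists as long as $\varepsilon/\eta\to0$ in probability.

As in [6, 8], the proof reduces to distances defined by a single bipartition. The induction in [8] then replaces two sibling clades by a mixture of them. This step is not available here, because the mixture would depend on the side from which it is viewed. We use instead a telescoping inequality for the discrepancy between the two views. For the balanced length alone, Chindelevitch, Penn and Bhatt [11] have recently determined the smallest values taken on bipartitions.

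## Limits of consistency and robustness

We consider two ways of enlarging the set of weights. One is to lengthen the subpaths in the definition of locality. The other applies to weights that are the same for all topologies. Suppose each taxon has a *type* $\tau_i$, and $w_{ij}=F(\tau_i,\tau_j)$ for a symmetric positive function $F$.

**Theorem 4.** *Let branch lengths be fitted by WLS.*

*(i) $\mathrm{ME}_{+1}$ is consistent for all $n$ and all choices of $k$-local weights if and only if $k\le3$. For $k=4$ it can fail with six taxa.*

*(ii) Fix $F$ and $x\le1$. Then $\mathrm{ME}_x$ is consistent for all $n$ and all assignments of types if and only if $F(a,b)=f(a)f(b)$ for some positive function $f$.*

Part (ii) is a converse to the theorem of Denis and Gascuel [2]. It shows that weights arbitrarily close to constant can make ME inconsistent when there are enough taxa. The hypothesis of the corollary therefore cannot be relaxed to "semi-multiplicative up to a fixed factor".

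The *safety radius* of a scheme on $n$ taxa is the largest $\rho$ such that, for every binary $T^*$ with positive lengths, its topology is the unique $\mathrm{ME}_{+1}$ optimum whenever $\varepsilon<\rho\,\ell_{\min}$. It never exceeds $1/2$ [9]. For admissible schemes, Theorem 3 shows that it is at least $\eta/(3n)$.

**Theorem 5.** *(i) For $n\ge7$ and $0<\eta\le1/4$, some scheme of $(\gamma,\lambda)$-formulae with margin $\eta$ has safety radius at most $8\eta/(n-6)$.*

*(ii) Consider any scheme whose branch length formulae are linear in $\delta$ and correct. Its safety radius is $1/2$ if and only if, for every $T$, it gives the balanced length $L_T(\delta)=\sum_{i<j}2^{1-t_{ij}}\delta_{ij}$, where $t_{ij}$ is the number of branches between $i$ and $j$.*

The "if" direction of (ii) is due to Pardi, Guillemot and Gascuel [10]. The remaining statements are proved in SI Appendix 4.

## Discussion

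Mihaescu and Pachter arrived at semi-multiplicative weights by requiring branch length estimates to ignore irrelevant pairs of taxa. Our results show that, for WLS, this requirement alone guarantees the consistency of ME. Robustness is more selective. Every admissible scheme has safety radius at least $\eta/(3n)$, but only one correct linear tree length attains $1/2$.

Our results concern the exact optimum of ME, and give no guarantee for local search. They also do not classify individual weight matrices: for fixed $n$, sufficiently small perturbations of semi-multiplicative weights remain consistent by continuity. The counterexample for Theorem 4(ii) accumulates a small departure from rank one over a long path. It would be interesting to know whether departures that decay quickly with the separation of the clades can be tolerated uniformly in $n$.

## SI Appendix 1

This appendix proves Theorem 1. Let $\delta=d^T$. For adjacent clades $X,Y$, let $h(X|Y)$ be the mean length of the path from the node where they meet to a taxon drawn from $p^{X|Y}$. Then $\delta_{XY}=h(X|Y)+h(Y|X)$. At an internal branch $e$,

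$$\delta_{A_sB_t}=h(A_s|B)+\ell_e+h(B_t|A),\qquad h(A|B_t)=\ell_e+\sum_s\gamma_{A_s|B_t}h(A_s|B).$$

By the first identity, $\delta_{A_1B_t}-\delta_{A_2B_t}=h(A_1|B)-h(A_2|B)$ for both values of $t$. The second then gives $\kappa(A;B_1,B_2)=h(A|B_1)-h(A|B_2)$. Hence, for clades $X,Y,Z$ meeting at a node,

$$\delta^\circ_{XY}=h(X|Z)+h(Y|Z).$$

For an external branch, it follows that

$$\delta_{iX}+\delta_{iY}=2\ell_e+h(X|i)+h(Y|i)=2\ell_e+\delta^\circ_{XY}.$$

For an internal branch, the row and column sums of $\lambda$ give

$$\sum_{s,t}\lambda_{A_sB_t}\delta_{A_sB_t}=2\ell_e+\sum_sh(A_s|B)+\sum_th(B_t|A)=2\ell_e+\delta^\circ_{A_1A_2}+\delta^\circ_{B_1B_2}.$$

In both cases (4) returns $\ell_e$. ∎

## SI Appendix 2

We prove Theorem 2 by identifying the clade averages (A2.1), showing that the formulae vanish on WLS residuals (A2.2), and computing the margin (A2.3).

**A2.1 The averages are weighted means.** For adjacent clades, put $q^{X|Y}_i=W_{iY}/W_{XY}$. The rank one condition says that $w_{ij}/W_{XY}=q^{X|Y}_iq^{Y|X}_j$.

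Since the block $A_s\times B$ has rank one, $W_{iB_t}/W_{A_sB_t}=q^{A_s|B}_i$ for $i\in A_s$. Thus $q^{A|B_t}_i=\gamma_{A_s|B_t}q^{A_s|B}_i$. This is recursion (3), so $q=p$. The same identity shows that the rank one block $A_s\times B_t$, once normalized, has marginals $p^{A_s|B}$ and $p^{B_t|A}$. For both 2-separated and 3-separated clades, therefore,

$$\delta_{XY}=\frac1{W_{XY}}\sum_{i\in X,j\in Y}w_{ij}\delta_{ij}.$$

**A2.2 The formulae vanish on residuals.** Let $\hat d$ be the WLS fit and $r=\delta-\hat d$. By linearity and Theorem 1, it suffices to show that $\hat\ell_e(r)=0$.

Put $R_{XY}=\sum_{i\in X,j\in Y}w_{ij}r_{ij}$. The normal equations are $R_{X\bar X}=0$ for all clades $X$. As in [7], the three equations at a node imply $R_{XY}=0$ for adjacent clades, and so $r_{XY}=0$.

The table $(R_{A_sB_t})$ consequently has zero row and column sums. For some number $\theta$, then,

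$$r_{A_sB_t}=(-1)^{s+t}\theta\,v_{st}. \tag{7}$$

With the parameters (5), we obtain

$$\sum_{s,t}\lambda_{A_sB_t}r_{A_sB_t}=\theta\big[\lambda_{A_1B_1}(v_{11}+v_{22})-\lambda_{A_1B_2}(v_{12}+v_{21})\big]=0,$$

$$\sum_t\mu_{A|B_t}(r_{A_1B_t}-r_{A_2B_t})=\theta\big[\mu_{A|B_1}(v_{11}+v_{21})-\mu_{A|B_2}(v_{12}+v_{22})\big]=0.$$

The second identity makes every correction $\kappa$ vanish. Hence both expressions in (4) are zero on $r$.

**A2.3 The margin.** Abbreviate $\gamma_t=\gamma_{A_1|B_t}$, $\mu_t=\mu_{A|B_t}$ and $\lambda=\lambda_{A_1B_1}$. Since $\gamma_t=v_{2t}/(v_{1t}+v_{2t})$,

$$\lambda=\mu_2\gamma_1+\mu_1(1-\gamma_2),\qquad \lambda-\gamma_1+\gamma_2=\mu_1(1-\gamma_1)+\mu_2\gamma_2.$$

Both are convex combinations of $\gamma$ parameters. The margin is therefore the smallest $\gamma$ parameter, which is positive. ∎

## SI Appendix 3

We first rewrite the tree length as a sum over a rooted tree (A3.1). We then bound it on bipartitions (A3.2) and deduce Theorem 3 (A3.3). Finally, we give the six-taxon example announced after Theorem 2 (A3.4). In A3.1 and A3.2, $T$ carries parameters with margin at least $\eta>0$.

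**A3.1 A rooted expression for the tree length.** Fix an internal node $o$, where clades $X,Y,Z$ meet. Let $\mathcal C$ be the set of the $n-3$ composite clades contained in $X$, $Y$ or $Z$. For $C\in\mathcal C$, write $C=C_1\cup C_2$ and $\bar C=B_1\cup B_2$. With $\gamma_t=\gamma_{C_1|B_t}$ and $\lambda=\lambda_{C_1B_1}$, put

$$u_1=\lambda-\gamma_1,\qquad u_2=1-\lambda-\gamma_2,\qquad u_3=\gamma_1-\gamma_2,$$

$$g(C)=\delta_{C_1C_2}+\sum_{t=1}^2u_t(\delta_{C_1B_t}-\delta_{C_2B_t}).$$

**Lemma 1.** *For every $C\in\mathcal C$, $|u_1|+|u_2|+|u_3|\le1-2\eta$.*

*Proof.* The left side is the largest absolute value among the four sums $u_1\pm u_2\pm u_3$. These sums are

$$1-2\gamma_2,\qquad 1-2\gamma_1,\qquad 2\lambda-1,\qquad 2(\lambda-\gamma_1+\gamma_2)-1.$$

The claim follows from the definition of the margin in (2). ∎

**Lemma 2.** *For every $\delta$,*

$$2L_T(\delta)=\delta_{XY}+\delta_{YZ}+\delta_{XZ}+\sum_{C\in\mathcal C}g(C). \tag{8}$$

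*Proof.* For an internal node $a$, let $\sigma_a$ be the sum of the three averages between the clades meeting there. Each of the three corrected averages at $a$ is subtracted in exactly one branch formula. Their sum is also $\sigma_a$, because $\kappa$ is antisymmetric in its last two arguments.

For any clade $C$ contained in $X$, $Y$ or $Z$, including single taxa, put $H(C)=\delta_{CB_1}+\delta_{CB_2}$, where $\bar C=B_1\cup B_2$. For $C\in\mathcal C$, put $J(C)=\sum_{s,t}\lambda_{C_sB_t}\delta_{C_sB_t}$. Summing (4) gives

$$2L_T=\sum_{C\in\mathcal C}J(C)+\sum_iH(\{i\})-\sum_a\sigma_a.$$

Now $\sigma_o=H(X)+H(Y)+H(Z)-\sigma_o$. At the root node $a$ of $C\in\mathcal C$, we have $\sigma_a=H(C_1)+H(C_2)-\delta_{C_1C_2}$. Each value of $H$ occurs exactly once in these expressions, so

$$2L_T=\sigma_o+\sum_{C\in\mathcal C}\big[\delta_{C_1C_2}+J(C)-H(C)\big].$$

By (3), $H(C)=\sum_{s,t}\gamma_{C_s|B_t}\delta_{C_sB_t}$. The bracket is therefore $g(C)$. ∎

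**Lemma 3.** *Changing each distance by at most $\varepsilon$ changes $L_T$ by at most $\frac32(n-2)\varepsilon$, and each $\hat\ell_e$ by at most $6\varepsilon$.*

*Proof.* Each uncorrected average changes by at most $\varepsilon$. By Lemma 1, each $g(C)$ changes by at most $3\varepsilon$, and (8) gives the first bound. Each $\kappa$ changes by at most $2\varepsilon$, so each corrected average changes by at most $5\varepsilon$. Then (4) gives the second bound. ∎

**A3.2 The length of a bipartition.** Let $d^S_{ij}$ be 1 if exactly one of $i,j$ is in $S$, and 0 otherwise.

**Proposition 4.** *For every proper nonempty set $S$ of taxa,*

$$L_T(d^S)\ge1+\eta(\pi_T(S)-1).$$

*Proof.* Some clade meets both $S$ and $\bar S$, for example the complement of a suitable single taxon. A minimal such clade divides into clades $X\subseteq S$ and $Y\subseteq\bar S$. Let $o$ be its root node and $Z$ its complement. We apply (8) with $\delta=d^S$.

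For adjacent clades $U,U'$, let $P(U|U')$ be the probability of $S$ under $p^{U|U'}$. If two independent taxa lie in $S$ with probabilities $a$ and $b$, their mean distance is

$$a+b-2ab\ \ge\ |a-b|. \tag{9}$$

For $C\in\mathcal C$, put $a_s=P(C_s|\bar C)$ and define

$$V(C)=|a_1-a_2|,\qquad D(C)=|P(C|B_1)-P(C|B_2)|.$$

By (3), $D(C)=|u_3|V(C)$. For single taxa, the same definition gives $D=0$.

*Step 1: a telescoping inequality.* The clades adjacent to $C_1$ are $C_2$ and $\bar C$, so $D(C_1)=|a_1-P(C_1|C_2)|$, and similarly for $C_2$. The triangle inequality and (9) give

$$V(C)\le D(C_1)+\delta_{C_1C_2}+D(C_2).$$

Moreover,

$$|\delta_{C_1B_t}-\delta_{C_2B_t}|=|a_1-a_2|\,|1-2P(B_t|C)|\le V(C).$$

Combining these bounds with Lemma 1,

$$g(C)+D(C_1)+D(C_2)-D(C)\ \ge\ (1-|u_1|-|u_2|-|u_3|)V(C)\ \ge\ 2\eta V(C).$$

Sum over $\mathcal C$. The $D$ terms telescope to $-D(X)-D(Y)-D(Z)$, and $D(X)=D(Y)=0$. Thus

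$$2L_T(d^S)\ge\delta_{XY}+\delta_{YZ}+\delta_{XZ}+D(Z)+2\eta\sum_{C\in\mathcal C}V(C).$$

By the choice of $o$, we have $\delta_{XY}=1$, $\delta_{YZ}=P(Z|Y)$ and $\delta_{XZ}=1-P(Z|X)$. Since $D(Z)=|P(Z|X)-P(Z|Y)|$, the first four terms sum to at least 2. Hence

$$L_T(d^S)\ge1+\eta\sum_{C\in\mathcal C}V(C). \tag{10}$$

*Step 2: comparison with parsimony.* Label the nodes of $T$ as follows. Give the root nodes of $X$ and $Y$ the labels 1 and 0. Give both $o$ and the root node of $Z$ the label $P(Z|X)$. For each $C\in\mathcal C$, give the root node of $C_s$ the label $P(C_s|\bar C)$. The leaves then carry the indicator of $S$.

By (3), the label at the root node of $C\in\mathcal C$ lies between those at the root nodes of $C_1$ and $C_2$. The absolute label differences on the root branches of $C_1$ and $C_2$ therefore sum to $V(C)$. Those on the three branches at $o$ sum to 1.

Choose a threshold uniformly in $(0,1)$, and color each node according to whether its label exceeds it. The expected number of branches with differently colored ends is $1+\sum_CV(C)$. This is therefore at least $\pi_T(S)$, and (10) completes the proof. ∎

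We also record one exact value. Let $S=A_1\cup B_1$, and root at the node where $A_1,A_2,B$ meet. Write $\gamma_s=\gamma_{B_1|A_s}$. The first three terms of (8) sum to $2-\gamma_1+\gamma_2$. Also $g(B)=2-2\lambda_{A_1B_1}+\gamma_1-\gamma_2$, and every other $g(C)$ is zero. Thus

$$L_T(d^{A_1\cup B_1})=2-\lambda_{A_1B_1}. \tag{11}$$

In particular, Proposition 4 holds with equality for this set when $\lambda_{A_1B_1}=1-\eta$.

**A3.3 Proof of Theorem 3.** Since $d^{T^*}=\sum_e\ell_ed^{S_e}$, part (i) follows from Proposition 4 by linearity. By (6) and Lemma 3, the $\mathrm{ME}_x$ score of any topology $T$ on $\delta$ is then at least

$$L^*+\eta K(T)-\tfrac32(n-2)\varepsilon. \tag{12}$$

Refine $T^*$ to a binary tree by adding branches of length zero. By Theorem 1 and Lemma 3, each of its $2n-3$ fitted lengths is at least $-6\varepsilon$, and its score is at most

$$L^*+\tfrac32(n-2)\varepsilon+6(1-x)(2n-3)\varepsilon.$$

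An optimal topology has no greater score. Comparison with (12) gives $\eta K(T)\le3n\varepsilon+12(1-x)n\varepsilon$, which is (ii).

Under the hypotheses of (iii), the fitted lengths of the true topology are within $6\varepsilon<\ell_{\min}$ of their true values, so they are positive. Its score is thus at most $L^*+\frac32(n-2)\varepsilon$. Any other topology has $K(T)\ge\ell_{\min}$. Since $\eta\ell_{\min}>3(n-2)\varepsilon$, its score is strictly larger by (12). ∎

**A3.4 A tree length outside the earlier class.** Take three cherries $X=\{x_1,x_2\}$, $Y=\{y_1,y_2\}$ and $Z=\{z_1,z_2\}$ meeting at a node. If all $\lambda$ parameters equal $1/2$, then by (8) the coefficient of $\delta_{x_1y_1}$ in $2L_T$ is

$$\tfrac14-(\tfrac12-\gamma_{x_1|Y})(\tfrac12-\gamma_{y_1|X}). \tag{13}$$

Choose $b_{XY}\in(0,\frac12)$, and put $q_1=\frac12-b_{XY}$, $q_2=\frac12+b_{XY}$ and $w_{x_sy_t}=(1/q_1-1/q_2)q_sq_t$. Treat the other two pairs of cherries in the same way, and give weight 1 within cherries. These weights are semi-multiplicative. By (5), all $\lambda$ parameters equal $1/2$, and (13) equals $\frac14-b_{XY}^2$.

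Suppose some $(\gamma,\lambda)$-formulae had the same tree length. By (11), their $\lambda$ parameters would also equal $1/2$. By (13), there would be numbers $b_X,b_Y,b_Z\in(-\frac12,\frac12)$ with $b_Xb_Y=b_{XY}^2$, and likewise for the other pairs. Then $|b_Z|=b_{XZ}b_{YZ}/b_{XY}$, which is impossible when $b_{XY}$ is small enough.

## SI Appendix 4

We describe the effect of attaching lightly weighted taxa to a quartet (A4.1) and use it to prove Theorem 4 (A4.2). We then prove Theorem 5 (A4.3).

**A4.1 Lightly weighted taxa.** Fit the quartet $12|34$ by WLS with weights $w_{ij}$, obtaining distances $\hat d$ and residuals $r$. By A2.2 and the identity $\hat d_{13}+\hat d_{24}=\hat d_{14}+\hat d_{23}$, we have $r_{12}=r_{34}=0$ and

$$w_{13}r_{13}=w_{24}r_{24}=-w_{14}r_{14}=-w_{23}r_{23}=\theta,\qquad
\theta=\frac{\delta_{13}+\delta_{24}-\delta_{14}-\delta_{23}}{w_{13}^{-1}+w_{14}^{-1}+w_{23}^{-1}+w_{24}^{-1}}. \tag{14}$$

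Now subdivide branches of the quartet and attach an extra taxon to each new node. Use weights $N^2w_{ij}$ between quartet taxa, $Nw_{yj}$ between an extra taxon $y$ and a quartet taxon $j$, and fixed weights between extra taxa.

Describe the branch lengths by the five total lengths of the quartet branches and two numbers for each $y$: the position $s_y$ of its attachment node along its quartet branch, and the length $t_y$ of its external branch. This is an invertible linear change of variables.

**Lemma 5.** *Fix $\delta$ and let $N\to\infty$. The five quartet lengths converge to the WLS fit of the quartet alone. Each pair $(s_y,t_y)$ converges to the WLS fit of the four distances $\delta_{yj}$, with that quartet fit held fixed. If $y$ is attached to the quartet branch with sides $A,B$, then*

$$2t_y\longrightarrow\sum_{i\in A}\alpha_i\delta_{yi}+\sum_{j\in B}\beta_j\delta_{yj}-\sum_{i\in A,j\in B}\alpha_i\beta_j\hat d_{ij}, \tag{15}$$

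*where $\alpha$ and $\beta$ are the distributions on $A$ and $B$ proportional to the weights of $y$.*

*Proof.* Divide the normal equations for the five quartet lengths by $N^2$, and the others by $N$. They converge to a block triangular system whose diagonal blocks are the normal matrices of the stated fits. These blocks are invertible, so the solutions converge.

The distances from $y$ to its two sides depend on $(s_y,t_y)$ through $t_y+s_y$ and $t_y-s_y$, respectively. In the limit, the weighted mean residual of $y$ therefore vanishes on each side. Adding these two equations gives (15). ∎

**A4.2 Proof of Theorem 4.** Both "if" statements follow from the corollary, since 3-local weights and weights $f(\tau_i)f(\tau_j)$ are semi-multiplicative.

For the converses, it suffices to find $S$, $M\ge0$ and a topology $T$ whose score on

$$d^S+M\sum_i d^{\{i\}} \tag{16}$$

is less than $1+nM$. Indeed, (16) is the distance matrix of a binary tree with nonnegative lengths and total length $1+nM$. Increase all its lengths slightly to obtain $T^*$. By continuity, $T$ has a strictly smaller score than the true topology throughout a neighborhood of $d^{T^*}$.

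*Part (i).* Take $w_{12}=w_{34}=w_{13}=1$, $w_{14}=w_{23}=3$ and $w_{24}=9$. Attach two extra taxa to the internal branch, each with $w_{y1}=w_{y3}=9$ and $w_{y2}=w_{y4}=1$.

The resulting weights are 4-local. To see this, let every leaf-to-leaf path with at most four branches carry its own weight as a factor. The remaining paths join $\{1,2\}$ to $\{3,4\}$ and have five branches. Give their four-branch subpaths the factor $N$ if they contain taxon 1 or 3, and $3N$ if they contain taxon 2 or 4. All other factors are 1.

Let $S=\{2,4\}$ and $\delta=d^S$. By (14),

$$\hat d_{13}=\tfrac98,\qquad \hat d_{14}=\hat d_{23}=\tfrac58,\qquad \hat d_{24}=\tfrac18.$$

The fitted quartet has length $\frac12(\hat d_{12}+\hat d_{34}+\hat d_{14}+\hat d_{23})=\frac{13}8$. By (15), $2t_y\to\frac15-\frac{41}{40}=-\frac{33}{40}$ for each extra taxon. Hence

$$L_T(d^S)\longrightarrow\tfrac{13}8-\tfrac{33}{40}=\tfrac45<1.$$

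Taking $N$ large and $M=0$ proves inconsistency.

*Part (ii).* If $F$ does not factorize, there are types $a,b$ with $F(a,b)^2\ne F(a,a)F(b,b)$. Give taxa $1,2,3$ type $a$ and taxon 4 type $b$. Attach $m$ extra taxa of type $b$ along the external branch of taxon 1. Apply Lemma 5 with $w$ given by $F$ and $\delta=d^S$, where $S$ is $\{2,3\}$ or $\{2,4\}$.

Here $\delta_{yj}=\delta_{1j}$ for every quartet taxon $j$. By (14) and (15), each $2t_y$ converges to

$$\sum_{j=2}^4\beta_jr_{1j}=\frac{\theta}{2F(a,b)+F(b,b)}\left(\frac{F(a,b)}{F(a,a)}-\frac{F(b,b)}{F(a,b)}\right).$$

This is nonzero, and has opposite signs for the two choices of $S$. Choose $S$ so that $t_y\to t<0$. All attachment positions have the same limit. Thus the branches between attachment nodes have limiting length zero, and the six remaining branches have limits independent of $m$.

To realize these weights using types, replace each quartet taxon by a clade of $N$ taxa of the same type, enlarging $S$ accordingly. Give length zero to the branches inside these clades, and keep the other fitted lengths. This is the WLS fit of $d^S$ for the weights $F(\tau_i,\tau_j)$. The old normal equations are unchanged, and the weighted residual sum across a new subclade $U$ is $|U|/N$ times the sum across its whole clade, which is zero.

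Passing from $d^S$ to (16) adds $M$ to every external length. Choose $M$ so that these lengths are all positive. As $N\to\infty$, the $\mathrm{ME}_x$ score is then $nM+mt+c+o(1)$, where $c$ does not depend on $m$. Taking $m$ large, and then $N$ large, makes it less than $1+nM$. ∎

**A4.3 Proof of Theorem 5.** For a linear correct scheme, write $L_T(\delta)=\sum_{i<j}c^T_{ij}\delta_{ij}$, and let $c^T(X,Y)$ be the sum of the coefficients over $X\times Y$. Correctness gives $c^T(X,\bar X)=1$ for every clade. The three such equations at a node give $c^T(X,Y)=\frac12$ for adjacent clades. The table $c^T(A_s,B_t)$ therefore has row and column sums $\frac12$, and

$$L_T(d^{A_1\cup B_1})=2-2c^T(A_1,B_1). \tag{17}$$

For second-order formulae, comparison with (11) gives $c^T(A_1,B_1)=\lambda_{A_1B_1}/2$.

*Part (i).* Let $T$ be the caterpillar with taxa in the order $1,\dots,n$. Obtain $T^*$ by exchanging 2 and 3, and give it unit branch lengths. Set all parameters of all topologies to $1/2$, except that on $T$ we take

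$$\lambda_{\{1\}\{3\}}=1-\eta,\qquad \lambda_{\{i\}\{i+1\}}=\tfrac14\quad(4\le i\le n-3),$$

and complete these $\lambda$ tables accordingly. The margin is $\eta$.

The only bipartition of $T^*$ missing from $T$ is the one with side $\{1,3\}$. By (11), $L_T-L_{T^*}=\eta$ on $d^{T^*}$. Each of the $n-6$ distances $\delta_{i,i+1}$ above has coefficient $\frac18$ in $L_T$ and $\frac14$ in $L_{T^*}$. Increasing them all by $8\eta/(n-6)$ produces a tie.

*Part (ii).* Suppose the radius is $1/2$. Consider topologies $T=AB|CE$ and $T'=AC|BE$, formed from the same four subtrees and differing by a nearest neighbor interchange (NNI). Put

$$\Delta=c^T-c^{T'},\qquad a=1-2c^T(A,C),\qquad b=1-2c^{T'}(A,B).$$

The block sums of $\Delta$ are

$$\Delta(A,B)=\Delta(C,E)=\tfrac b2,\qquad \Delta(A,C)=\Delta(B,E)=-\tfrac a2,\qquad \Delta(A,E)=\Delta(B,C)=\tfrac{a-b}2.$$

If the true tree is $T'$ with unit lengths, then $L_T-L_{T'}=a$ by (17). Perturbing each distance by $-\varepsilon\,\mathrm{sign}(\Delta_{ij})$ shows that $a>\varepsilon\|\Delta\|_1$ for all $0\le\varepsilon<1/2$. The same holds for $b$ by symmetry. Therefore $a,b>0$ and

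$$2\min(a,b)\ \ge\ \|\Delta\|_1\ \ge\ a+b+|a-b|=2\max(a,b).$$

So $a=b$, and the first four blocks account for all of $\|\Delta\|_1$. In particular, $\Delta$ vanishes on $A\times E$. This means that $c^T_{ij}$ is unchanged when two consecutive subtrees hanging from the path between $i$ and $j$ are exchanged. It is thus independent of the order of these subtrees.

The balanced coefficients have the same property, and are also correct. Put $z^T_{ij}=c^T_{ij}-2^{1-t_{ij}}$. We show by induction on $k\ge2$ that $z^T(X,Y)=0$ for all $k$-separated clades in all topologies. For $k=2$, both coefficient sums equal $\frac12$.

Let $U_1,U_2$ be $(k+1)$-separated, and let $U_3,H_2,\dots,H_k$ be the subtrees hanging from the path between them. For $\{p,q,r\}=\{1,2,3\}$, let $\phi_{pq}=\phi_{qp}$ be the value of $z(U_p,U_q)$ in a topology where $U_p,U_q$ are the ends of a path from which $U_r,H_2,\dots,H_k$ hang. We have just seen that their order is immaterial.

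Place $U_r$ next to $U_p$. Then $U_p\cup U_r$ is a clade that is $k$-separated from $U_q$, so the induction hypothesis gives $\phi_{pq}+\phi_{rq}=0$. The three resulting equations force $\phi_{12}=\phi_{13}=\phi_{23}=0$, which completes the induction. Applying the conclusion to single taxa gives $c^T_{ij}=2^{1-t_{ij}}$. The converse is proved in [10]. ∎
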